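# Reversibility and the complexity of approximating the reconstruction threshold on trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be a Markov chain on $q$ letters with a positive stationary distribution $\pi$, and broadcast a letter down a tree through the noisy channel $\lambda M+(1-\lambda)\mathbf 1\pi$. The reconstruction threshold is the value of $\lambda$ above which distant levels retain information about the root. Rigorous numerical methods for bounding it have a cost that is exponential in the size of the alphabet.

In this work we show that for every *reversible* chain the threshold can be approximated to within $\varepsilon$ by a randomized algorithm whose running time is simultaneously polynomial in $q$, the degree, $1/\min_a\pi_a$ and $1/\varepsilon$. The tree may be regular, Poisson, or Galton–Watson with bounded degrees. Without reversibility no such algorithm exists, unless the randomized Exponential Time Hypothesis fails. The algorithm is a variant of population dynamics. Its analysis rests on a reflection inequality, which shows that the linearized recursion of a positive reversible channel amplifies perturbations at most polynomially, however many levels they cross. As an application, the thresholds of the Potts model can be approximated in time polynomial in the number of colors, the degree and $1/\varepsilon$.

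## 1 Introduction

The reconstruction problem asks whether the letters on a distant level of a tree Markov random field are correlated with the letter at the root. It describes the extremality of the free Gibbs measure and the dynamical glass transition on sparse random graphs [MM06]. The Kesten–Stigum bound [KS66] gives the threshold for the binary symmetric channel (see [EKPS00]), but not in general [Mos01, Sly11]. For a general channel there are bounds [MP03, FK08] and no known formula, so it is natural to ask whether the threshold can be computed efficiently.

Bhatnagar and Maneva [BM09] gave the first general rigorous computational method. They replace the law of the posterior at the root by a *survey*, a more informative law with bounded support, and run the tree recursion on surveys. The cost is exponential in the degree and in the alphabet. They leave open whether the resulting bounds can be made arbitrarily good, and whether a random sample could be used to choose the support.

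Our contribution is to show that both exponential dependences can be removed for reversible channels, and that reversibility cannot be dropped. Let $\lambda_c$ be the threshold of the family $\lambda M+(1-\lambda)\mathbf 1\pi$. Let $\Delta$ bound the degrees, or the mean degree in the Poisson case.

* If $M$ is reversible, then $\lambda_c$ can be approximated to within $\varepsilon$ in randomized time polynomial in $q$, $\Delta$, $1/\pi_{\min}$ and $1/\varepsilon$ (Theorem 13). The matrix $M$ may have zero entries.
* For general $M$ this is impossible under the randomized Exponential Time Hypothesis, even on regular trees (Theorem 14).

The reversible case includes every channel $M_{ab}\propto\Psi(a,b)z_b$ that comes from a symmetric potential $\Psi$ and positive weights $z$.

Our algorithm is a variant of the population dynamics used in physics [MM06], which keeps a sample of the distribution at every level. Such samples are consistent for a fixed number of iterations [Olv19]. Two difficulties separate this from an algorithm for the threshold. First, the recursion can remain on a long plateau before it collapses, so one must know when to stop. We show that for any positive channel polynomially many levels suffice, once a small fraction of the edges is deleted (Theorem 5). Second, a sampling error can a priori be multiplied by the degree at each level. We dominate the error by revealing a small fraction of the letters, as in the side-information model of [KMS16]. We then prove that for a positive reversible channel an inverse-polynomial fraction is harmless (Theorem 9). In both theorems the polynomial also depends on the reciprocal of the smallest entry of the channel.

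The main step is a Cauchy–Schwarz inequality obtained by reflecting a path about its midpoint, in the spirit of reflection positivity [FILS78]. It shows that an amplification beyond a fixed polynomial would grow without bound, and this is impossible at the largest fixed point of the recursion. A non-reversible channel can amplify a superpolynomially small signal and still have non-reconstruction. Our hardness proof hides a satisfiability instance in such a signal.

A related line of work concerns channel quantization. A survey is an upgraded channel, and upgrading to $b$ outputs costs order $b^{-2/(q-1)}$ or more in the worst case [KT17]. We therefore compare channels in the weaker *less noisy* order, through its $\chi^2$ characterization by Makur and Polyanskiy [MaP18]. Gu, Roozbehani and Polyanskiy [GRP20] used this order to bound and quantize the recursion for the binary symmetric channel.

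Section 2 sets up the problem and the recursion. Section 3 proves the structural results and analyzes the algorithm. Section 4 proves hardness, and Section 5 treats the Potts model.

## 2 Reconstruction on trees

Let $T$ be a Galton–Watson tree whose offspring variable $\mathbf d$ has mean $\bar d$ and satisfies $\mathbb E\,\mathbf d^2\le\Delta^2$, where $\Delta\ge1$. Each vertex carries a letter in $[q]=\{1,\dots,q\}$, with $q\ge2$. Given the letter $a$ of a vertex, its children receive independent letters from row $a$ of a stochastic matrix $M$. Write $L^a(n)$ for the law of the letters at level $n$, given $T$ and the root letter $a$.

**Definition 1.** The channel $M$ has *non-reconstruction* on $T$ if $\mathbb E_T\,d_{TV}(L^a(n),L^b(n))\to0$ for all $a,b$. Otherwise it has *reconstruction*.

**Definition 2.** Let $\pi>0$ be stationary for $M$ and put $M_\lambda=\lambda M+(1-\lambda)\mathbf 1\pi$. The *reconstruction threshold* is
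$$\lambda_c=\sup\{\lambda\in[0,1]: M_\lambda\text{ has non-reconstruction on }T\}.$$
The channel is *reversible* if $\pi_aM_{ab}=\pi_bM_{ba}$ for all $a,b$.

Let $T_t$ be the component of the root when each edge is kept with probability $t$, and let $\mathbf d_t$ be its offspring variable. Deleting edges cannot create reconstruction. Also, broadcasting with $M_{t\lambda}$ amounts to using $M_\lambda$ on kept edges and drawing a fresh letter below every other edge. Revealing which edges were kept only helps, so
$$\text{non-reconstruction for }M_\lambda\text{ on }T_t\ \Longrightarrow\ \text{non-reconstruction for }M_{t\lambda}\text{ on }T.\tag{1}$$
In particular, reconstruction is monotone in $\lambda$.

An *experiment* $W$ is a channel with input alphabet $[q]$. We identify each output $y$ with its likelihood vector $w=(\mathbb P(y\mid a))_{a\in[q]}$, so that $\sum_{w\in W}w=\mathbf 1$. For continuous outputs these are densities and the sums are integrals.

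Let $\mathcal P$ be the probability simplex. Under the uniform prior, the posterior $\eta=w/|w|_1\in\mathcal P$ occurs with probability $|w|_1/q$. Following [BM09], we call its law the *residual distribution*. Convergence of experiments means weak convergence of these laws.

An experiment $W'$ is *degraded* from $W$ if it is obtained by randomly processing the output of $W$. By Blackwell's theorem [Bla53] this is equivalent to $\mathbb E g(\eta')\le\mathbb E g(\eta)$ for all continuous convex $g$. An experiment is *trivial* if its output is independent of its input.

We use three operations.

* The experiment $MW$ first passes the letter through $M$. Its vectors are $Mw$.
* The product $U\otimes W$ performs both experiments independently. Its vectors are the coordinatewise products $u\odot w$.
* The mixture $\bigoplus_i\alpha_iW_i$ performs $W_i$ with probability $\alpha_i$ and reports $i$.

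The experiment $I$ reveals the letter, and we identify $M$ with $MI$.

From here through Theorem 12 we assume that **all entries of $M$ are at least $\mu>0$**. Then $q\le1/\mu$ and $\pi_a\ge\mu$. Call an experiment *bounded* if its vectors satisfy $w_a\ge\mu w_b$ for all $a,b$. Every $MW$ is bounded and is degraded from $M$. For $t\in[0,1]$ and $\tau\in[0,1)$ define
$$R_t(Z)=\bigoplus_k\mathbb P(\mathbf d_t=k)\,Z^{\otimes k},\qquad F_{t,\tau}(Z)=M\big((1-\tau)R_t(Z)\oplus\tau I\big),\qquad Z_n^{t,\tau}=F_{t,\tau}^n(M).$$
Thus $Z_n^{t,\tau}$ is what one branch of $T_t$ says about the root, when its level $n+1$ is observed and each of its vertices is also revealed with probability $\tau$.

**Claim 3.** *The experiment $Z_n^{t,\tau}$ is degraded by increasing $n$ or by decreasing $t$ or $\tau$. It converges to a fixed point $Z_\infty^{t,\tau}$ of $F_{t,\tau}$, which is right-continuous in $\tau$. Non-reconstruction holds on $T_t$ if and only if $Z_\infty^{t,0}$ is trivial.*

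**Proof:** The three operations preserve degradation, which gives the monotonicity. Hence the means of continuous convex functions converge as $n\to\infty$. Differences of such functions are dense in $C(\mathcal P)$, so the experiments converge. The limit is a fixed point because $F_{t,\tau}(Z)$ is continuous in $(\tau,Z)$.

The mean of a continuous convex function under $Z_\infty^{t,\tau}$ is an infimum of continuous nondecreasing functions of $\tau$, so it is right-continuous. Finally, the limiting experiment at the root of $T_t$ is $R_t(Z_\infty^{t,0})$. It is trivial exactly when $Z^{t,0}_\infty=MR_t(Z_\infty^{t,0})$ is trivial. ∎

## 3 Information forms of experiments

### 3.1 Definitions

A *form* is a function $A(p,v)$ of $p\in\mathcal P$ and a zero-sum vector $v\in\mathbb R^q$, which is a quadratic form in $v$. We extend it to all nonzero $p\ge0$ and all $v$ by the rules
$$A(cp,cv)=cA(p,v)\quad(c>0),\qquad A(p,v+cp)=A(p,v)\quad(c\in\mathbb R).$$
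Inequalities between forms are pointwise. Let $\Gamma$ be the form equal to $|v|^2$ for $p\in\mathcal P$ and zero-sum $v$. Let $\|A\|$ be the least $c$ with $|A|\le c\Gamma$.

The *information form* of an experiment is its Fisher information
$$J_W(p,v)=\sum_{w\in W}\frac{\langle v,w\rangle^2}{\langle p,w\rangle}-\frac{\langle v,\mathbf 1\rangle^2}{\langle p,\mathbf 1\rangle}.$$
We also write $J(W)$. For unbounded $W$ we use it only at $p>0$. It is affine under mixtures, and the definition gives
$$J_{MW}(p,v)=J_W(pM,vM),\qquad J_{U\otimes W}(p,v)=J_U(p,v)+\sum_{u\in U}J_W(p\odot u,v\odot u).\tag{2}$$

Suppose $W'$ is degraded from $W$ through a kernel $K(w,w')$. Put $h_p=\langle v,w\rangle/\langle p,w\rangle$ and $h'_p=\langle v,w'\rangle/\langle p,w'\rangle$. Under the prior $p$, the variable $h'_p$ is the conditional expectation of $h_p$ given the output of $W'$. Therefore
$$(J_W-J_{W'})(p,v)=\sum_{w,w'}K(w,w')\,\langle p,w\rangle\,(h_p-h_p')^2\ \ge 0.\tag{3}$$

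For bounded $W$, $p,p'\in\mathcal P$ and zero-sum $v$ we have the elementary bounds
$$J_W(p,v)\le\mu^{-1}J_W(p',v),\qquad J_M\le\mu^{-2}\Gamma,\qquad\Gamma\le J_I.\tag{4}$$
Since $J_{U\otimes I}=J_I$, it follows from (2) and (4) that, if $p$ and all vectors of $U$ are positive,
$$\sum_{u\in U}\Gamma(p\odot u,v\odot u)\le J_I(p,v).\tag{5}$$

For fixed $t,\tau$ and bounded $Z,Z'$ we define a linear, order-preserving operator on forms:
$$\mathcal L_{Z,Z'}A(p,v)=(1-\tau)\sum_k\mathbb P(\mathbf d_t=k)\sum_{i=1}^k\ \sum_{u\in Z^{\otimes(i-1)}\otimes Z'^{\otimes(k-i)}}A(pM\odot u,\,vM\odot u).$$

### 3.2 Properties of the recursion

This subsection does not use reversibility. Put $C=\Delta/\mu^2$.

**Lemma 4.** *For bounded $Z,Z'$,*
$$J(F_{t,\tau}Z)-J(F_{t,\tau}Z')=\mathcal L_{Z,Z'}(J_Z-J_{Z'}),\qquad \mathcal L_{Z,Z'}\Gamma\le\Delta J_M\le C\Gamma .$$
*Moreover, if $tJ_Z\le t'J_{Z'}+\delta\Gamma$ with $\delta\ge0$, then $J(F_{t,\tau}Z)\le J(F_{t',\tau}Z')+C\delta\Gamma$.*

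**Proof:** For the identity, replace the factors of $Z'^{\otimes k}$ by $Z$ one at a time and use (2). The bound follows from (5) and (4).

For the last statement, let $tZ$ perform $Z$ with probability $t$ and the trivial experiment otherwise. Then $J_{tZ}=tJ_Z$ and $F_{t,\tau}(Z)=F_{1,\tau}(tZ)$. Apply the first two statements, for $F_{1,\tau}$, to $tZ$ and $t'Z'$. ∎

The next theorem compares a finite tree with a slightly denser infinite tree.

**Theorem 5.** *There is a polynomial $P=P(\Delta,1/\mu,1/\varepsilon)$ with the following property. If $\varepsilon,\delta\in(0,\frac12]$, $t\le(1-\varepsilon)t'$ and $n\ge P\log(1/\delta)$, then for every $\tau$*
$$J(Z_n^{t,\tau})\le J(Z_\infty^{t',\tau})+\delta\Gamma .$$

**Proof:** Write $H_l=J(Z_l^{t,\tau})$, $J_m=J(Z_m^{t',\tau})$ and $\xi=\varepsilon/2$. A number $\rho>0$ will be chosen at the end.

*First we find a level at which the recursion is almost stationary.* In the notation of (3),
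$$h_p-h'_p=\sum_a\frac{p_aw_a}{\langle p,w\rangle}\cdot\frac{w'_a}{\langle p,w'\rangle}\,(h_{e_a}-h'_{e_a}).$$
For bounded experiments the second factor is at most $1/\mu$. Jensen's inequality and (3) then give
$$(H_l-H_{l+1})(p,v)\le\mu^{-2}\sum_ap_a\,(H_l-H_{l+1})(e_a,v).\tag{6}$$

Consider $\Phi_l=\sum_a\log\det(H_l(e_a,\cdot)+\rho\,\mathrm{Id})$, with determinants taken on the zero-sum subspace. Each term is nonincreasing in $l$, and the total decrease is at most $q^2\log(1+\mu^{-2}/\rho)$. Suppose that
$$n\,\xi\mu^3\ge q^2\log(1+\mu^{-2}/\rho).\tag{7}$$
Then $\Phi_l-\Phi_{l+1}\le\xi\mu^3$ for some $l<n$.

If $0\prec X\preceq Y$ and $\log\det Y-\log\det X\le\theta$, then $X\succeq(1-\theta)Y$. Hence $(H_l-H_{l+1})(e_a,v)\le\xi\mu^3(H_l(e_a,v)+\rho|v|^2)$ for all $a$. By (6) and (4), the form $H=H_{l+1}$ satisfies
$$(1-\xi)H_l\le H+\rho\Gamma .$$

*Next we compare $H$ with the denser tree.* Let $\delta_m\ge0$ be least such that $(1-\xi)H\le J_m+\delta_m\Gamma$. Then $\delta_0=0$ and $\delta_m$ is nondecreasing. Since $t\le(1-\xi)^2t'$, we have $tH_l\le t'J_m+(\delta_m+\rho)\Gamma$. Lemma 4 gives
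$$H\le J_{m+1}+C(\delta_m+\rho)\Gamma,\qquad\text{and so}\qquad\delta_{m+1}\le C(\delta_m+\rho).\tag{8}$$

*Finally we show that $\delta_m$ passes through fewer than $q$ well-separated scales.* Suppose $\delta_m\ge\rho$. Choose $p_m\in\mathcal P$ and a zero-sum unit vector $v_m$ at which $(1-\xi)H-J_m$ attains its maximum $\delta_m$. At this point $H-J_m\le2C\delta_m$ by (8), so $J_m\le H\le2C\delta_m/\xi$ there. Put $C_1=2C/(\xi\mu)$. By (4) and monotonicity,
$$H(p,v_m)\le C_1\delta_m,\qquad J_{m'}(p,v_m)\le C_1\delta_m\qquad\text{for all }p\in\mathcal P,\ m'\ge m.$$

For $m'>m$, the vector $v_{m'}$ is an eigenvector of $((1-\xi)H-J_{m'})(p_{m'},\cdot)$ with eigenvalue $\delta_{m'}$. Pair it with $v_m$ and apply Cauchy–Schwarz to $H$ and to $J_{m'}$. This gives
$$\delta_{m'}\,|\langle v_{m'},v_m\rangle|\le2C_1\sqrt{\delta_m\delta_{m'}}.$$
Thus $|\langle v_{m'},v_m\rangle|\le1/q$ whenever $\delta_{m'}\ge C_2\delta_m$, where $C_2=(2qC_1)^2$. There cannot be $q$ unit vectors with such pairwise inner products in dimension $q-1$, because their Gram matrix would be strictly diagonally dominant.

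Let $m_1$ be the first index with $\delta_m\ge\rho$, and let $m_{i+1}$ be the first with $\delta_m\ge C_2\delta_{m_i}$. We have shown that $m_q$ does not exist. By (8), $\delta_{m_1}\le2C\rho$ and $\delta_{m_{i+1}}\le2CC_2\delta_{m_i}$. Therefore $\sup_m\delta_m\le(2CC_2)^q\rho$, and (8) yields
$$H_n\le H\le J(Z_\infty^{t',\tau})+2C(2CC_2)^q\rho\,\Gamma.$$
Choose $\rho$ so that the last coefficient is $\delta$. Then (7) holds for $n\ge P\log(1/\delta)$. ∎

### 3.3 Reversible channels

From now through Theorem 13, $M$ is reversible. We write $x\lesssim y$ if $x\le(\Delta/\mu)^{c}y$ for an absolute constant $c$, and $x\asymp y$ if $x\lesssim y\lesssim x$. The following reflection inequality is the main use of reversibility.

**Lemma 6.** *Let $Z,Z'$ be bounded and $\chi_n=\|\mathcal L_{Z,Z'}^n\Gamma\|$. Then $\chi_n^2\lesssim\chi_{2n-1}$ for all $n\ge1$. Consequently, if $\sup_n\chi_n<\infty$, then $\sup_n\chi_n\lesssim1$.*

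**Proof:** Write $\mathcal L_{Z,Z'}A(p,v)=\int A(pM\odot u,vM\odot u)\,d\nu(u)$, where $\int|u|_1\,d\nu\le q\Delta$. With $D_i=\operatorname{diag}(u_i)$,
$$\mathcal L^n_{Z,Z'}\Gamma(p,v)=\int\Gamma(pG,vG)\,d\nu^{\otimes n},\qquad G=MD_1MD_2\cdots MD_n .$$

For $p\in\mathcal P$ and zero-sum $v$ we have $|v|^2/q\le|p\wedge v|^2\le|v|^2$. By the extension rules, $\Gamma(p,v)\asymp|p\wedge v|^2/|p|_1^3$ for all $p,v$.

For a nonnegative matrix $G$, let $|G|$ be the sum of its entries and $\hat G$ its second exterior power. Put $\psi(G)=\|\hat G\|_F^2/|G|^3$. Our product $G$ begins with $M$, so $|pG|_1\asymp|G|$ for $p\in\mathcal P$. Hence
$$\chi_n\asymp\int\psi(G)\,d\nu^{\otimes n}.\tag{9}$$
For the lower bound on $\chi_n$ here, sum over the choices $(p,v)=(e_a,e_b-e_a)$.

Conjugating $G$ by $\operatorname{diag}(\sqrt\pi)$ changes $\psi(G)$ by a factor $\asymp1$. It fixes each $D_i$ and replaces each $M$ by the symmetric matrix $S_{ab}=\sqrt{M_{ab}M_{ba}}$. This matrix has entries in $[\mu,1]$ and operator norm $1$. So we may use $S$ in place of $M$ in (9).

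Let $B=SD_1S\cdots D_{n-1}S$, and let $D=\operatorname{diag}(u)$. Define
$$\Omega=\int\frac{\hat B^{\mathsf T}\hat B}{|B|^3}\,d\nu^{\otimes(n-1)}\succeq0,\qquad f(u)=\frac{\operatorname{tr}(\Omega\hat D^2)}{|u|_1^3}.$$
Since $B$ ends with $S$, we have $|BD|\asymp|B|\,|u|_1$. Thus $\chi_n\asymp\int f\,d\nu$.

Now take a product with $2n-1$ diagonal factors and append one more $S$. This is harmless because $\psi(GS)\lesssim\psi(G)$. By the symmetry of $S$, the result is $BDB'^{\mathsf T}$, where $B'$ is a second copy of $B$ in separate integration variables. Since $|BDB'^{\mathsf T}|\le|B|\,|u|_1|B'|$, integrating over $B$ and $B'$ gives
$$\chi_{2n-1}\gtrsim\int\frac{\operatorname{tr}(\Omega\hat D\Omega\hat D)}{|u|_1^3}\,d\nu(u).$$

Because $0\preceq\hat D\preceq|u|_1^2\,\mathrm{Id}$,
$$\operatorname{tr}(\Omega\hat D\Omega\hat D)=\|\hat D^{1/2}\Omega\hat D^{1/2}\|_F^2\ge q^{-2}\big(\operatorname{tr}\Omega\hat D\big)^2\ge q^{-2}|u|_1^2f(u)^2 .$$
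By Cauchy–Schwarz,
$$\chi_{2n-1}\gtrsim\int \frac{f^2}{|u|_1}\,d\nu\ \ge\ \frac{(\int f\,d\nu)^2}{q\Delta}\ \gtrsim\ \chi_n^2.$$

Write this as $\chi_{2n-1}/P_0\ge(\chi_n/P_0)^2$ with $P_0\lesssim1$. For $n=1$ it gives $\chi_1\le P_0$. If $\chi_n>P_0$ for some $n\ge2$, iterating it shows that the sequence is unbounded. ∎

**Lemma 7.** *For $V=Z_\infty^{t,\tau}$ we have $\sup_n\|\mathcal L_{V,V}^n\Gamma\|\lesssim1$.*

**Proof:** Take $\sigma\in(\tau,1)$ and put $V'=Z_\infty^{t,\sigma}$, $A=J_{V'}-J_V\ge0$ and $\mathcal L=\mathcal L_{V',V}$. The two fixed point equations and Lemma 4 give
$$A=(\sigma-\tau)\big(J_M-J_{MR_t(V')}\big)+\mathcal LA .$$

The vectors of $R_t(V')$ satisfy $\sum_w\min_aw_a\ge c:=\mathbb E\mu^{\mathbf d_t}>0$. So $R_t(V')$ is degraded from the experiment that reveals the letter with probability $1-c$, and $J_{MR_t(V')}\le(1-c)J_M$. Thus $A\ge\mathcal LA$ and $A\ge c(\sigma-\tau)J_M$. It follows that
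$$A\ge\mathcal L^nA\ge c(\sigma-\tau)\,\mathcal L^nJ_M\ge\frac{c(\sigma-\tau)}{\Delta}\,\mathcal L^{n+1}\Gamma .$$

Hence $\sup_n\|\mathcal L^n\Gamma\|$ is finite. By Lemma 6 it is $\lesssim1$, uniformly in $\sigma$.

As $\sigma\downarrow\tau$ we have $V'\to V$ by Claim 3. The integrand $\Gamma(pG,vG)$ of the previous proof is continuous and homogeneous of degree one in each nonzero $u_i\ge0$. So $\mathcal L^n\Gamma\to\mathcal L_{V,V}^n\Gamma$ pointwise for each $n$, and the bound passes to the limit. ∎

Next we bound the error made by linearizing.

**Lemma 8.** *Let $V$ be bounded, let $Z$ be degraded from $V$, and let $A=J_V-J_Z$. Then*
$$\|\mathcal L_{V,Z}A-\mathcal L_{V,V}A\|\lesssim\|A\|^{3/2}.$$

**Proof:** In (3) write $w=sz$ and $w'=s'z'$, where $z,z'\in[\mu,1]^q$ have largest coordinate $1$. With $\omega_{ab}=z_az'_b-z'_az_b$,
$$A(p,v)=\sum_{w,w'}K(w,w')\,s\,\frac{\big(\sum_{a,b}v_ap_b\,\omega_{ab}\big)^2}{\langle p,z\rangle\langle p,z'\rangle^2}.$$
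Taking $(p,v)=(e_b,e_a)$ shows that $\sum K s\,\omega_{ab}^2\le2\|A\|$ for all $a,b$.

Fix $p\in\mathcal P$ and a zero-sum unit vector $v$, and let $\varphi(u)=A(pM\odot u,vM\odot u)$. For $u\in\mathcal P$, both inner products in the denominator are at least $\mu^2$. Differentiating term by term shows that $\varphi$ has Lipschitz constant $\lesssim\|A\|$ on $\mathcal P$.

Compare $U=V^{\otimes(k-1)}$ with its degradation $U'=V^{\otimes(i-1)}\otimes Z^{\otimes(k-i)}$. Replacing one factor at a time, (2) and (5) give $J_U-J_{U'}\le k\|A\|J_I$. At the uniform prior and the vector $e_a/q$, the variable $h_p$ in (3) is the posterior coordinate $\eta_a$. So the coupled posteriors satisfy $\mathbb E(\eta_a-\eta'_a)^2\le k\|A\|$. Therefore
$$\Big|\sum_{u\in U}\varphi(u)-\sum_{u\in U'}\varphi(u)\Big|=q\,\big|\mathbb E\varphi(\eta)-\mathbb E\varphi(\eta')\big|\lesssim\sqrt k\,\|A\|^{3/2}.$$
Sum over $i$ and $k$, using $\mathbb E\,\mathbf d^{3/2}\le\Delta^{3/2}$. ∎

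We can now prove that deleting a few edges outweighs both finite depth and side information.

**Theorem 9.** *There is a polynomial $P=P(\Delta,1/\mu,1/\varepsilon)$ such that the following holds for every reversible $M$ with entries at least $\mu$. If $\varepsilon,\delta\in(0,\frac12]$, $t\le1-\varepsilon$, $n\ge P\log(1/\delta)$ and $\tau\le\delta^2/P$, then*
$$J(Z_n^{t,\tau})\le J(Z_\infty^{1,0})+\delta\Gamma .$$

**Proof:** Let $s=1-\varepsilon/2$, so that $t\le s^2$. Let $L$ be the depth required by Theorem 5 for the parameters $\varepsilon/2$ and $\delta/3$. Put $V=Z_\infty^{s,\tau}$.

We remove the side information one level at a time, by setting $Y_j=F_{s,0}^j(V)$. By induction, $Y_j$ is degraded both from $V$ and from $Z_j^{s,0}$. Let $A_j=J_V-J_{Y_j}\ge0$, so $A_0=0$. Lemma 4, with parameters $s,\tau$, gives
$$A_{j+1}=\mathcal L_{V,Y_j}A_j+J(F_{s,\tau}Y_j)-J(F_{s,0}Y_j)\le\mathcal L_{V,Y_j}A_j+\tau J_M .$$

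Use Lemma 8 to replace $\mathcal L_{V,Y_j}$ by $\mathcal L_{V,V}$. Then iterate the inequality and apply Lemma 7. For some $P_1\lesssim1$ we obtain
$$\|A_j\|\le P_1\sum_{i<j}\big(\tau+\|A_i\|^{3/2}\big).$$
If $\tau\le(2LP_1)^{-3}$, induction gives $\|A_j\|\le2LP_1\tau$ for all $j\le L$.

For a suitable polynomial $P$, the hypotheses imply that $n\ge L$, $\tau\le(2LP_1)^{-3}$ and $2LP_1\tau\le\delta/3$. Using Theorem 5 for the first and last steps,
$$J(Z_n^{t,\tau})\le J_V+\tfrac\delta3\Gamma\le J(Z_L^{s,0})+\tfrac{2\delta}3\Gamma\le J(Z_\infty^{1,0})+\delta\Gamma .\qquad∎$$

To recognize non-reconstruction we also need a quantitative form of a fact of Janson and Mossel [JM04]: below the Kesten–Stigum bound, a small amount of information cannot persist. Let $\lambda_2$ be the second largest modulus of an eigenvalue of $M$, and put
$$x(W)=\max_aJ_W(\pi,e_a-\pi)\le2\|J_W\|.$$
This quantity vanishes only for trivial $W$.

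**Lemma 10.** *Suppose $t\bar d\lambda_2^2\le1-\varepsilon$ and reconstruction holds on $T_t$. Then $x(Z_\infty^{t,0})\ge c\,\varepsilon^2\mu^4/\Delta^3$, where $c\in(0,1)$ is an absolute constant.*

**Proof:** Let $Z=Z_\infty^{t,0}$ and $g=x(Z)>0$. Draw an output $w$ under the prior $\pi$. Put $f_a=w_a/\langle\pi,w\rangle-1$ and $G_{ab}=\mathbb Ef_af_b$, so that $g=\max_aG_{aa}$. Let $G^{(k)}$ be the corresponding matrix for $Z^{\otimes k}$. We claim that
$$G^{(k)}_{ab}=kG_{ab}+O\big(\mu^{-1}(kg)^{3/2}\big).\tag{10}$$
For $kg>1$ this follows from $|G^{(k)}_{ab}|\le1/\mu$.

For $kg\le1$, take independent copies $f^{(i)}$ of $f$ and write
$$\ell_a=\prod_{i=1}^k(1+f_a^{(i)})=1+\sum_if_a^{(i)}+r_a .$$
The remainders are orthogonal to the linear terms, and $\mathbb Er_a^2=(1+G_{aa})^k-1-kG_{aa}\le(kg)^2$. Since $\sum_a\pi_af_a=0$, we have $\ell:=\sum_a\pi_a\ell_a=1+r$, where $r=\sum_a\pi_ar_a$. With $X_a=\ell_a-\ell$,
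$$G^{(k)}_{ab}=\mathbb E[X_aX_b/\ell]=\mathbb E[X_aX_b]-\mathbb E[X_a\,r\,X_b/\ell].$$
The first term is $kG_{ab}+O((kg)^2)$. In the second, $|X_b|/\ell\le1/\mu$, and Cauchy–Schwarz proves (10).

The fixed point equation and $\pi M=\pi$ now show that $G-t\bar d\,MGM^{\mathsf T}$ has entries $O(\mu^{-1}(\Delta g)^{3/2})$. By reversibility, $\sum_a\pi_a(Mf)_a^2\le\lambda_2^2\sum_a\pi_af_a^2$. Taking the $\pi$-weighted trace gives
$$\varepsilon\mu g\le\varepsilon\sum_a\pi_aG_{aa}=O\big(\mu^{-1}(\Delta g)^{3/2}\big).\qquad∎$$

### 3.4 Using samples to approximate the threshold

Let $W$ be an experiment and $\tau\in(0,1)$. Draw $\eta_1,\dots,\eta_N$ independently from the residual distribution of $W$. Round each to a probability vector with denominator $N$, changing each coordinate by at most $1/N$. With $\kappa=\tau\mu/(6q)$, let $\widetilde W$ consist of the vectors
$$w_i=(1-\kappa)\frac qN\,\eta_i\quad(1\le i\le N),\qquad w_0=\mathbf 1-\sum_{i=1}^Nw_i .$$

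**Lemma 11.** *For a suitable $N$ polynomial in $1/\mu$, $1/\tau$ and $\log(1/\alpha)$, the following holds with probability at least $1-\alpha$. The list $\widetilde W$ is an experiment, and $|J_{M\widetilde W}-J_{MW}|\le\tau J_M$.*

**Proof:** Let $p\in\mathcal P$ have all entries at least $\mu$, and let $v$ be a zero-sum unit vector. Then $J_W(p,v)=\mathbb Ef(\eta)$, where $f(\eta)=q\langle v,\eta\rangle^2/\langle p,\eta\rangle$. This function takes values in $[0,q/\mu]$ and is $O(q/\mu^2)$-Lipschitz in each of $p$, $v$ and $\eta$.

Apply Hoeffding's inequality to the coordinates of $\eta$, and to $f$ on a net of $(q/\mu\tau)^{O(q)}$ pairs $(p,v)$. With probability at least $1-\alpha$, for all $a,p,v$,
$$\Big|\frac qN\sum_i\eta_i(a)-1\Big|\le\kappa,\qquad\Big|\frac1N\sum_if(\eta_i)-J_W(p,v)\Big|\le\frac\tau2 .$$

The entries of $w_0$ then lie in $[\kappa^2,2\kappa]$, and $w_0$ contributes at most $2\kappa q/\mu$ to $J_{\widetilde W}(p,v)$. The factor $1-\kappa$ costs at most $\kappa q/\mu$. Hence $|J_{\widetilde W}-J_W|\le\tau\Gamma\le\tau J_I$ at all such priors. These include the image of $\mathcal P$ under $M$, so (2) completes the proof. ∎

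For the algorithm, $\mathbf d$ is either given by rational probabilities on $\{0,\dots,\Delta\}$ or is Poisson with rational mean at most $\Delta-1$. The entries of $M$ and $\pi$ are rational. All running times are also polynomial in the length of this input.

**Theorem 12.** *Let $M$ be reversible with entries at least $\mu$, and let $\varepsilon\in(0,\frac12]$. A randomized algorithm, running in time polynomial in $\Delta$, $1/\mu$, $1/\varepsilon$ and $\log(1/\alpha)$, outputs one of the statements*

* (R) *reconstruction holds on $T$;*
* (N) *non-reconstruction holds on $T_{1-\varepsilon}$;*

*and its output is true with probability at least $1-\alpha$.*

**Proof:** First check whether $\bar d\lambda_2^2>1$, which is a rational semidefiniteness test. If so, output (R). This is correct by the Kesten–Stigum bound. That bound also follows from Lemma 7: if $V=Z_\infty^{1,0}$ is trivial, then $\mathcal L_{V,V}^n\Gamma(p,v)=\bar d^{\,n}|vM^n|^2$.

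Otherwise put $\xi=\varepsilon/4$, $t_j=(1-\xi)^j$ and $\gamma=c\,\xi^2\mu^4/\Delta^3$, with $c$ from Lemma 10. Choose $n$ and $\tau\le\xi/2$ so that Theorem 9 applies to $Z_n^{t_1,2\tau}$ with $\delta=\gamma/10$. Both $n$ and $1/\tau$ can be taken polynomial. Compute
$$S_0=M,\qquad W_j=R_{t_2}(S_j),\qquad S_{j+1}=M\big((1-\tau)\widetilde W_j\oplus\tau I\big).$$
Output (R) if $x(S_n)\ge\gamma/2$, and (N) otherwise.

The experiment $W_j$ is never listed. To sample its residual distribution, draw a uniform letter, draw $k\sim\mathbf d_{t_2}$, and draw $k$ independent outputs of $S_j$ given that letter. Then normalize the coordinatewise product of their vectors. Each $S_j$ has at most $N+q+1$ outputs, and rounding keeps the bit lengths from growing. So the running time is polynomial. The draws can be implemented with negligible error in total variation.

Apply Lemma 11 with failure probability $\alpha/(2n)$ in each round, and assume that every round succeeds. Then
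$$(1-\tau)J(F_{t_2,0}S_j)\le J(S_{j+1})\le J(F_{t_2,0}S_j)+2\tau J_M\le\frac{J(F_{t_2,2\tau}S_j)}{1-2\tau}.$$
Since $2\tau\le\xi$, induction with the last part of Lemma 4 gives, for every $j$,
$$t_3\,J(Z_j^{t_3,0})\le t_2\,J(S_j)\le t_1\,J(Z_j^{t_1,2\tau}).$$

If reconstruction holds on $T_{1-\varepsilon}$, then it holds on $T_{t_3}$, and Lemma 10 gives $x(S_n)\ge(1-\xi)\gamma\ge\gamma/2$. If non-reconstruction holds on $T$, then Theorem 9 gives $x(S_n)\le2\delta/(1-\xi)<\gamma/2$. So the output is true. ∎

**Theorem 13.** *Let $M$ be any channel that is reversible with respect to $\pi>0$, and let $\mathbf d$ be bounded or Poisson as above. A randomized algorithm outputs $\hat\lambda$ with $|\hat\lambda-\lambda_c|\le\varepsilon$, with probability at least $1-\alpha$, in time polynomial in $q$, $\Delta$, $1/\pi_{\min}$, $1/\varepsilon$ and $\log(1/\alpha)$.*

**Proof:** We may assume $\varepsilon\le1$. Let $k=\lceil2/\varepsilon\rceil$. For $\lambda=1/k,\dots,(k-1)/k$, the channel $M_\lambda$ is reversible and has entries at least $\pi_{\min}/k$. Run Theorem 12 on each, with accuracy $1/k$ and failure probability $\alpha/k$.

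The answer (R) implies $\lambda_c\le\lambda$. By (1), the answer (N) implies $\lambda_c\ge\lambda-1/k$. Let $\hat\lambda$ be the least $\lambda$ with answer (R), or $1$ if there is none. Then $\hat\lambda-2/k\le\lambda_c\le\hat\lambda$. ∎

We add two remarks.

1. The tree $T_t$ is finite when $t\bar d<1$, so (1) gives $\lambda_c\ge1/\Delta$. The error in Theorem 13 can therefore be made relative.
2. The exponents of the polynomials are large, and we have not tried to optimize them. The algorithm does not decide reconstruction within $\varepsilon$ of the threshold.

## 4 Hardness for non-reversible channels

The randomized Exponential Time Hypothesis asserts that 3-SAT on $n$ variables has no bounded-error algorithm running in time $2^{o(n)}$.

**Theorem 14.** *Assume this hypothesis and fix $a\in(0,1)$. For an irreducible channel on the $d$-ary tree, let $N$ be the input length plus $d/(\varepsilon\pi_{\min})$. No bounded-error algorithm approximates $\lambda_c$ to within $\varepsilon$, for all such inputs, in time $N^{O((\log N)^{1-a})}$. In particular, Theorem 13 fails without reversibility.*

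The reduction groups clauses into blocks of square-root size, as is usual for quasi-polynomial lower bounds [AIM14]. Secret sharing was used to construct channels on trees in [MP03].

### 4.1 The channel

We use the following standard consequence of the sparsification lemma [IPZ01], the quasi-linear PCP theorem [Din07] and degree reduction [PY91]. Consider 3-CNF formulas with $k$ clauses in which each variable occurs at most a suitable constant number of times. Under the hypothesis there are $c_0,\gamma_0>0$ such that no bounded-error algorithm running in time $2^{k/\log^{c_0}k}$ distinguishes satisfiable formulas from *far* ones. A formula is far if every assignment violates at least $\gamma_0k$ clauses.

Let $m=\lceil\sqrt k\rceil$, assumed large, and split the clauses into $m$ blocks of at most $m$ clauses. A *label* $\alpha$ of a block gives a value in $\{0,1\}$ to each occurrence of a variable in the block, so that all its clauses are satisfied. Each block has at most $7^m$ labels.

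Form a multigraph on the blocks, with an edge or loop for each pair of occurrences of the same variable. Its degrees are $O(m)$, so its edges split greedily into $O(m)$ classes of disjoint edges. A *test* $c$ is a class together with a sign for each of its edges. Its value on labels $\alpha_1,\dots,\alpha_m$ is the signed sum, over these edges, of the difference between the two occurrences. This value can be written as $\sum_jc(j,\alpha_j)$ with $c(j,\alpha)\in\{-1,0,1\}$.

The set $\mathcal C$ of tests has size $2^{O(m)}$. For a constant $\beta\in(0,1]$ it has the following properties.

* **(S)** If the formula is satisfiable, there are labels $\alpha_j^*$ with $\sum_jc(j,\alpha_j^*)=0$ for every test $c$.
* **(F)** If the formula is far, then for all labels some test has $\sum_jc(j,\alpha_j)\ge\beta m$.

Indeed, in the far case any labels disagree on $\Omega(m^2)$ pairs of occurrences, and some class contains $\Omega(m)$ of these pairs.

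Put
$$b=\lceil7/\beta\rceil,\quad d=2^m,\quad K=d^{\,b},\quad\theta=K^{-2},\quad\varepsilon_0=K^{-4},\quad R=(2b+1)m,\quad\ell=3m .$$
Note that $d^R\theta^m=d^m$. The letters are as follows, where $i\in[\ell]$.

* A *null* letter $\circ$.
* *Symbols* $\sigma=(i,j,\alpha,s)$, where $\alpha$ is a label of block $j$ and $s=\pm1$. There are at most $2^\ell$ of them. We give them distinct codewords $(\sigma_1,\dots,\sigma_\ell)\in\{\pm1\}^\ell$.
* *Shares* $(i,\mathbf s)$ with $\mathbf s\in\{\pm1\}^m$. They form one group for each $i$.
* *Tests* $c\in\mathcal C$. They form one group.
* *Relays* $[i,r,s]$ with $0\le r\le R$ and $s=\pm1$. They form one group for each $(i,r)$.

Let $\nu$ give mass $1/2$ to $\circ$ and no mass to symbols. It gives the same mass $w=\Theta(m^{-2})$ to each group, spread uniformly within the group. Row $\circ$ of $M$ is $\nu$. The other rows are the following modifications of $\nu$.

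| Row | Modification of $\nu$ |
|---|---|
| symbol $\sigma$ | for each $i$, put the mass of group $(i,R)$ on $[i,R,\sigma_i]$ |
| relay $[i,r,s]$, $r\ge1$ | put the mass of group $(i,r-1)$ on $[i,r-1,s]$ |
| relay $[i,0,s]$ | spread the mass of share group $i$ uniformly over the $\mathbf s$ with $\prod_js_j=s$ |
| share $(i,\mathbf s)$ | move mass $\theta$ from $\circ$ to the symbol $(i,j,\alpha,s_j)$, for all $j,\alpha$ |
| test $c$ | move mass $\theta K^{c(j,\alpha)}$ from $\circ$ to every symbol $(i,j,\alpha,s)$ |

The total mass moved from $\circ$ is at most $2^\ell\theta K\le1/(4d)$. Every row therefore gives $\circ$ mass at least $1/4$. Every letter is reached from $\circ$ in one or two steps with probability $2^{-O(m)}$. So $M$ is irreducible, and $q$, $d$, $1/\pi_{\min}$ and $1/\varepsilon_0$ are all $2^{O(m)}$.

The parity of a share is visible only when its children include a symbol from every block. The tests drown this rare event unless the labels seen are nearly consistent. The relays amplify whatever remains and use it to identify the symbols further up the tree.

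### 4.2 Analysis of the reduction

**Claim 15.** *If the formula is far, then $M$ has non-reconstruction on the $d$-ary tree.*

**Proof:** For finite measures put $h(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. This is subadditive under sums of measures and under products of probability measures, and it does not increase under processing. For probability measures, $d_{TV}^2\le h$.

Let $\mathcal N$ consist of $\circ$ and the symbols. Put
$$e_n=1-\sum_y\min_{x\in\mathcal N}L^x(n)(y)\le\sum_\sigma d_{TV}(L^\sigma(n),L^\circ(n)).$$
Level $n+1$ below a vertex can be simulated from the following observation $y$ of its $d$ children. A letter outside $\mathcal N$ is shown. A letter in $\mathcal N$ is shown with probability $e_n$ and is otherwise erased.

Fix $i$. Let $Q_\pm$ be the law of $y$ below a uniform share $(i,\mathbf s)$ of parity $\pm1$. Let $Q_c$ be its law below the test $c$, and let $Q_{\mathcal C}$ be the average of the $Q_c$. Discarding the other letters by subadditivity, we get
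$$h\big(L^{[i,0,+]}(n+2),L^{[i,0,-]}(n+2)\big)\le d\,h(wQ_++wQ_{\mathcal C},\,wQ_-+wQ_{\mathcal C})\le d\sum_y\frac{(Q_+-Q_-)^2(y)}{Q_{\mathcal C}(y)}.$$

If $y$ shows no symbol from block $j$, flipping $s_j$ gives $Q_+(y)=Q_-(y)$. So only observations showing $z\ge m$ symbols, with at least one from each block, contribute.

For such $y$, let $\bar Q(y)$ be a product over the children. Its factor is $e_n\theta$ for a shown symbol. For any other observation its factor is the probability of that observation below a share, which does not depend on the share. Then $Q_\pm\le\bar Q$.

Select one shown symbol from each block and apply (F) to their labels. The resulting test satisfies
$$Q_c(y)\ge\Big(1-\frac1{2d}\Big)^d\bar Q(y)\,K^{\beta m-(z-m)}\ge\tfrac12\,\bar Q(y)\,K^{\beta m-(z-m)},$$
where the first factor accounts for the shown nulls. The total $\bar Q$-mass of observations with $z$ symbols is at most $(d2^\ell\theta e_n)^z$. Since $d2^\ell\theta K\le1/4$, summing over $z\ge m$ gives
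$$\sum_y\frac{(Q_+-Q_-)^2}{Q_{\mathcal C}}\le4|\mathcal C|\,K^{-\beta m}(d2^\ell\theta e_n)^m .$$

Each further relay level multiplies the bound on $h$ by at most $d$. So does the last step, from the relays $[i,R,\pm]$ to the pair $\sigma,\circ$. Hence
$$e_{n+R+3}^2\le4^{\ell+1}|\mathcal C|\,d^{R+2}K^{-\beta m}(d2^\ell\theta e_n)^m\le2^{5m^2+O(m)-7m^2}e_n^m\le e_n^2/4 .$$

Thus $e_n\to0$, and the symbols become indistinguishable from $\circ$. The rows of shares and tests differ from $\nu$ only within $\mathcal N$, so these letters also become indistinguishable from $\circ$. The same then follows for the relays, in the order $r=0,1,\dots,R$. ∎

**Claim 16.** *If the formula is satisfiable, then $M_\lambda$ has reconstruction on the $d$-ary tree for $\lambda=1-\varepsilon_0$.*

**Proof:** A *decoder* for level $n$ is a function of that level which returns the root letter if it is a symbol, and returns $\bot$ otherwise. We require error probability at most $\varepsilon_0$ for every root letter. Level $0$ has a decoder. It suffices to turn a decoder for level $n$ into one for level $n+R+3$.

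Fix $i$, and apply the decoder to the first $m$ children of a vertex with letter $x$. Let $X_j=s$ if child $j$ is decoded as $(i,j,\alpha_j^*,s)$, and let $X_j=0$ otherwise. Put $X=\theta^{-m}\prod_jX_j$.

Given $x$, the $X_j$ are independent. Each is within total variation $2\varepsilon_0$ of its law without noise or decoding errors. Under that ideal law:

* if $x=(i,\mathbf s)$, the mean of $X_j$ is $\theta s_j$ and its second moment is $\theta$;
* if $x$ is a test $c$, the mean is $0$ and the second moment is $2\theta K^{c(j,\alpha_j^*)}$;
* otherwise $X_j=0$.

Using (S) and $\varepsilon_0=\theta K^{-2}$, we obtain
$$\mathbb E[X^2\mid x]\le(4/\theta)^m,\qquad g(x):=\mathbb E[X\mid x]=g_0(x)+g_1(x).$$
Here $|g_1|\le2^{-m^2}$, and $g_0$ is supported on share group $i$, where it equals $(1+o(1))\prod_js_j$.

Let $\phi_r$ equal $s$ at $[i,r,s]$ and $0$ elsewhere. By the definition of the rows, there is $\kappa=1+o(1)$ such that
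$$M_\lambda^{r+1}g_0=\text{constant}+\kappa(\lambda w)^{r+1}\phi_r\qquad(0\le r\le R).$$
Since $(\lambda w)^{R+1}=2^{-O(m\log m)}$, the contribution of $g_1$ is negligible. In particular, $M_\lambda^rg$ has oscillation $O((\lambda w)^r)$ for $r\le R+1$.

Let $\bar X$ be the average of $X$ over the $d^{R+1}$ descendants at distance $R+1$ from a vertex with letter $x$. Its mean is $M_\lambda^{R+1}g(x)$. Exposing the generations one at a time bounds its variance by
$$\sum_{j=1}^{R+1}d^{-j}\,O\big((\lambda w)^{2(R+1-j)}\big)+d^{-R-1}(4/\theta)^m=O\Big(\frac{(\lambda w)^{2R+2}}{dw^2}\Big),$$
where we used $d^{-R}\theta^{-m}=2^{-m^2}$. Center and rescale $\bar X$, and round it to $\{-1,0,1\}$. By Chebyshev's inequality this recovers $\phi_R(x)$, for every $x$, with error probability $O(1/(dw^2))=o(w)$.

Finally, average these estimates over the $d$ children of the root. The mean is $w\sigma_i+o(w)$ if the root letter is a symbol $\sigma$, and it is $o(w)$ otherwise. Do this for every $i\in[\ell]$. By Hoeffding's inequality we find the codeword, or its absence, with error probability at most $2\ell e^{-\Omega(dw^2)}\le\varepsilon_0$. ∎

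**Proof of Theorem 14:** By the two claims, $\lambda_c=1$ for far formulas and $\lambda_c\le1-\varepsilon_0$ for satisfiable ones. An approximation to within $\varepsilon_0/3$ distinguishes the two cases. The instance has $N=2^{O(\sqrt k)}$ and is constructed in time $2^{O(\sqrt k)}$. The supposed algorithm would therefore solve the gap problem in time $2^{O(k^{1-a/2})}$, contradicting the hypothesis. ∎

## 5 Application to the Potts model

Let $\pi$ be uniform. For $M$ the identity, $M_\lambda$ is the ferromagnetic Potts channel with second eigenvalue $\lambda$. For $M$ the proper coloring channel, $M_\lambda$ is the antiferromagnetic Potts channel with second eigenvalue $-\lambda/(q-1)$. Both families are reversible and have $\pi_{\min}=1/q$, so Theorem 13 gives the following.

**Corollary 17.** *On the $d$-ary tree and on the Poisson tree of mean $d$, the ferromagnetic and antiferromagnetic reconstruction thresholds of the $q$-state Potts model can be approximated to within $\varepsilon$ in randomized time polynomial in $q$, $d$ and $1/\varepsilon$.*

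The computations of [BM09] concerned $q=3$ and degrees two and three. Recent preprints show that the Kesten–Stigum bound is exact on regular and Poisson trees for $q=3$, and for the ferromagnet with $q=4$ [OA26a, OA26b]. For $q\ge5$ the bound is not exact [Sly11], and no formula for the threshold is known. The numerical values in the physics literature come from population dynamics [MM06]. Corollary 17 shows that a variant of that procedure, with a population of polynomial size, finds these thresholds for every $q$ and $d$.
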